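# STABLE EXACTNESS FOR LIKELIHOOD-RATIO ROBUST RL: SHARP GAP BOUNDS AND THEIR COMPLEXITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Replacing a likelihood region by its rectangular hull makes robust planning tractable and lowers a policy's value by a gap $G$. A recent theorem shows that $G=0$ exactly when the rectangular value is attained by changing at most one observed transition row. The accompanying bounds for $G>0$ can be off by arbitrarily large factors. We prove a sharp quantitative form of that theorem. For $m$ observed rows and any $k\ge1$, at most $2m^k$ further rectangular evaluations give bounds $L_k\le G\le U_k$ satisfying
$$\mathrm{kl}_+(U_k\,\|\,\theta_kL_k)\le\frac{\tau}{k+1},\qquad \theta_k=\frac{\sqrt{k+1}}{\sqrt{k+1}-1}.$$
Here $\mathrm{kl}_+$ is one-sided binary relative entropy, and $\tau$ is the largest expected sum of row radii along a trajectory. The inequality holds for all tabular data, budgets, discount factors and initial distributions. Both constants are optimal for every $k$. It yields relative error $\epsilon$ at level $k=O((1+\tau/G)/\epsilon^2)$. Under Gap-ETH, this running-time exponent is optimal jointly in $\tau$, $G$ and $\epsilon$. We also show that deciding whether a rectangular-optimal policy is optimal for the likelihood region is NP-hard.

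## 1 INTRODUCTION

Likelihood-based pessimism scores a policy by its worst return among the models that fit an offline dataset (Uehara & Sun, 2023). All transition rows draw on one likelihood budget. Robust dynamic programming requires rows that can be chosen independently (Iyengar, 2005; Nilim & El Ghaoui, 2005), and evaluation over general coupled sets is NP-hard (Wiesemann et al., 2013).

Anonymous (2026) studies the rectangular hull, in which every row receives the whole budget. That paper's main result, its Theorems 2–3, characterizes when the hull is exact. For a positive gap, its Theorem 4 and Proposition 5 give upper and lower bounds by convex programming. These bounds have no approximation guarantee. The lower one can vanish while the upper one exceeds the gap by any prescribed factor (Appendix D.2).

If the hull is *nearly* exact, must a single row *nearly* attain its value? The exactness proof does not settle this. It counts the rows that spend the entire budget, whereas a nearly optimal adversary may spread the budget over many rows and change which states are visited.

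Our main result, Theorem 1, answers the question with a **sharp stability inequality** that does not involve the number of states or rows. Its first level contains the exactness criterion and gives a lower bound that is positive whenever the gap is. Higher levels determine the gap to any relative accuracy. The proof rounds an adversary to one that changes few rows, and then compares their excess returns through the probabilities of *one common event*.

Section 4 proves that the constants are optimal and that, under Gap-ETH, so is the order of the running-time exponent. The positive results concern evaluation of a fixed policy in the tabular model. Appendix F compares them with earlier work.

## 2 The coupled objective and its gap

We use the tabular setting of Anonymous (2026), with returns normalized to $[0,1]$. A finite MDP has known rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial distribution $\mu$. Each row $i=(s,a)$ has a declared successor set $X_i$ and is one of three types:

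- A *known* row is fixed.
- An *uncovered* row ranges over the simplex $\Delta(X_i)$ at no cost.
- A *covered* row $i\in\mathcal I_+$ has counts $N_{ix}$, total $N_i>0$ and empirical law $\widehat p_i$. Choosing $p\in\Delta(X_i)$ costs $K_i(p)=N_i\,\mathrm{KL}(\widehat p_i\|p)$.

Declared successors may be unobserved. Let $m=|\mathcal I_+|\ge1$ and $b>0$, since otherwise there is no gap. For $u\in\mathbb R_+^m$, define the likelihood region and the box
$$\mathcal U_b=\Big\{P:\sum_{i\in\mathcal I_+}K_i(P_i)\le b\Big\},\qquad \mathcal B(u)=\{P:K_i(P_i)\le u_i\ \ \forall i\in\mathcal I_+\}.$$
The rectangular hull of $\mathcal U_b$ is $\mathcal R_b=\mathcal B(b\mathbf 1)$.

Fix a stationary, possibly randomized policy $\pi$, with state transition matrix $P_\pi$ and reward vector $r_\pi$. Put
$$J_P=(1-\gamma)\mu^\top(I-\gamma P_\pi)^{-1}r_\pi,\qquad F(u)=\min_{P\in\mathcal B(u)}J_P,$$
$$J_{\rm LR}=\min_{P\in\mathcal U_b}J_P,\qquad J_{\rm R}=F(b\mathbf 1),\qquad G=J_{\rm LR}-J_{\rm R}.$$
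Each $F(u)$ is one rectangular policy evaluation.

Let $D_P(s,a)=\sum_{j\ge0}\gamma^{j+1}\Pr_{P,\pi,\mu}(s_j=s,a_j=a)$. The *exposure* of the policy is
$$\tau=\max_{P\in\mathcal U_b}\sum_{i\in\mathcal I_+}D_P(i)\frac b{N_i}\ \le\ \frac{\gamma}{1-\gamma}\cdot\frac b{\min_{i\in\mathcal I_+}N_i}.\tag{1}$$
It adds up the row radii $b/N_i$ that a discounted trajectory encounters. Known, uncovered and unreachable rows contribute nothing. Our bounds can be computed without knowing $\tau$.

Write $\mathrm{kl}(x\|y)$ for the relative entropy between Bernoulli laws with means $x$ and $y$. For $x\in[0,1]$ and $y\ge0$, let $\mathrm{kl}_+(x\|y)$ equal $\mathrm{kl}(x\|y)$ if $x>y$, and zero otherwise. This function is nondecreasing in $x$, nonincreasing in $y$, and infinite when $x>y=0$.

## 3 What determines the gap

### 3.1 Whole budget units give inner and outer boxes

Let $\mathcal N_k$ be the set of nonnegative integer vectors $n\in\mathbb Z^m$ with $\sum_in_i=k$. It has at most $m^k$ elements. Define
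$$U_k=\min_{n\in\mathcal N_k}F\Big(\frac{b\,n}k\Big)-J_{\rm R},\qquad L_k=\min_{n\in\mathcal N_k}F\Big(\frac{b\,(n+\mathbf 1)}{k+1}\Big)-J_{\rm R}.\tag{2}$$
The boxes defining $U_k$ lie inside $\mathcal U_b$, and each allows at most $k$ covered rows to change. The boxes defining $L_k$ lie inside $\mathcal R_b$ and together cover $\mathcal U_b$.

**Theorem 1 (Stability inequality).** *For every instance and every $k\ge1$, we have $0\le L_k\le G\le U_k$ and*
$$\mathrm{kl}_+(U_k\,\|\,\theta_kL_k)\le\frac\tau{k+1},\qquad\theta_k=\frac{\sqrt{k+1}}{\sqrt{k+1}-1}.\tag{3}$$
*In addition, $U_k-L_k\le\sqrt{\tau/(2k+2)}$ and $G\le\sqrt{\tau/2}$.*

The two additive bounds follow from rounding and Pinsker's inequality. They give no relative accuracy when $G$ is much smaller than $\sqrt{\tau/k}$. Inequality (3) constrains gaps of every size, because it compares returns *after $J_{\rm R}$ has been subtracted*. Appendices A and B give the proof.

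### 3.2 Exactness is stable

The quantity $U_1$ is the least excess return of an adversary that changes at most one covered row. The closed-set criterion of Anonymous (2026, Theorem 3) amounts to the equivalence $G=0\iff U_1=0$, together with a combinatorial test for $U_1=0$.

**Corollary 2 (One row controls the gap).** *If $U_1>0$, then*
$$U_1\ge G\ge L_1\ge\frac{U_1}{2+\sqrt2}\max\Big\{1-\sqrt{\tau/U_1},\ \exp\Big(-1-\frac\tau{2U_1}\Big)\Big\}.\tag{4}$$
*Hence $L_1$, $G$ and $U_1$ are all zero or all positive. If $U_1\ge4\tau$, they agree within a factor of seven.*

In the nondegenerate examples of Appendix D.1, the gap has order $\sqrt\tau$ as $\tau\to0$, so the constant-factor regime applies. A second estimate replaces the exponential in (4) by a power that depends on the smallest positive count.

**Proposition 3 (Power-law stability).** *Let $\sigma=3b/\big((1-\gamma)\min\{N_{ix}:N_{ix}>0\}\big)$. Then*
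$$G\ge L_1\ge\frac{U_1}{2+\sqrt2}\Big(\frac{U_1}2\Big)^{\max\{\sigma,\sqrt\sigma\}}.$$

### 3.3 Computing the gap to relative accuracy

For computational statements the input is rational. Its size $\ell$ is its bit length plus $\lceil1/(1-\gamma)\rceil$. For fixed $\tau_0,g_0>0$, let $\mathcal M(\tau_0,g_0)$ be the class of instances with $\tau\le\tau_0$ and $G\ge g_0$.

**Corollary 4 (Relative approximation).** *Let $0<\epsilon<1$ and $G>0$. If $k+1\ge3(1+\tau/G)/\epsilon^2$, then*
$$(1-\epsilon)U_k\le L_k\le G\le U_k.$$
*On $\mathcal M(\tau_0,g_0)$, the gap can therefore be computed to relative error $\epsilon$ in time $\ell^{\,O((1+\tau_0/g_0)/\epsilon^2)}$.*

The bounds also sharpen offline policy selection. If the true kernel $P^\star$ lies in $\mathcal U_b$, then $J_{\rm R}+L_k\le J_{P^\star}$ for every policy. Let $\widehat\pi$ maximize this score over a finite list. For any comparator $\pi$ in the list, with gap $G$ and exposure $\tau$,
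$$J^\pi_{P^\star}-J^{\widehat\pi}_{P^\star}\le\big(J^\pi_{P^\star}-J^\pi_{\rm LR}\big)+\min\Big\{G,\ \frac{G+\sqrt{2\tau G}}{\sqrt{k+1}}\Big\}.\tag{5}$$
The corresponding guarantee for rectangular scores pays the whole of $G$ (Anonymous, 2026, Eq. 15).

## 4 The inequality and the running time are optimal

### 4.1 Neither constant can be reduced

**Proposition 5 (Sharpness).** *Fix $k\ge1$, $\gamma\in(0,1)$ and finite constants $\theta,c>0$.*

*(a) If $\mathrm{kl}_+(U_k\|\theta L_k)\le c\tau$ on all instances with discount $\gamma$, then $\theta\ge\theta_k$ and $c\ge1/(k+1)$.*

*(b) If the same holds with $G$ in place of $L_k$, then $\theta\ge1+1/(4\sqrt k)$ and $c\ge1/(4k)$.*

Enlarging one constant in (3) thus cannot reduce the other. By part (b), both rates in $k$ remain necessary when the lower bound is replaced by the true gap.

### 4.2 No algorithm has an exponent of smaller order

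The problem Gap-3SAT$(\eta_0,B)$ takes a formula with $M$ clauses, each on three distinct variables, in which every variable occurs at most $B$ times. The task is to distinguish satisfiable formulas from *far* formulas, for which every assignment violates at least $\eta_0M$ clauses. This is NP-hard for some $\eta_0>0$ and $B=5$ (Feige, 1998).

We use the Gap Exponential Time Hypothesis (Gap-ETH) in its standard bounded-occurrence form: for some $\delta_0,\eta_0>0$ and $B$, this problem has no $O(2^{\delta_0M})$-time algorithm (Dinur, 2016; Manurangsi & Raghavendra, 2017).

**Theorem 6 (Matching complexity).** *There is a constant $c>0$ for which the following hold, already with $\gamma=1/2$.*

*(a) Assume Gap-ETH. Fix rationals $\tau_0>0$, $0<g_0\le\min\{1,\sqrt{\tau_0}\}/32$ and $0<\epsilon\le c$. No algorithm computes $G$ to relative error $\epsilon$ on $\mathcal M(\tau_0,g_0)$ in time $O\big(\ell^{\,c(1+\tau_0/g_0)/\epsilon^2}\big)$.*

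*(b) Without a bound on $\tau$, computing $G$ to additive error $c$ is NP-hard.*

*(c) For every fixed $\tau_0>0$, approximating $G$ within any constant factor is NP-hard on instances with $\tau\le\tau_0$.*

*(d) It is NP-hard to decide whether a given rectangular-optimal policy maximizes $J^\pi_{\rm LR}$ over stationary policies, even when its own gap is zero.*

Every instance has $G\le\min\{1,\sqrt{\tau/2}\}$. Part (a) therefore matches Corollary 4 over the whole feasible range of gaps, up to a constant factor. Parts (b) and (c) show that neither promise defining $\mathcal M(\tau_0,g_0)$ can be dropped.

Anonymous (2026, Proposition 6) gives a sufficient condition for coupled optimality and does not claim a converse. By part (d), no polynomial-time condition is both necessary and sufficient unless $\mathrm P=\mathrm{NP}$.

## 5 Discussion and conclusions

The one-row exactness criterion is the zero-gap case of an inequality that holds on every tabular instance. That inequality determines how accurately a few rows represent the coupled adversary. Under Gap-ETH, it also gives the right order for the exponent of computing the gap.

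The hierarchy is expensive at large $k$. On particular instances the earlier convex bounds can be tighter than a low level, and the two intervals can be intersected. The reductions use uncovered rows and restricted successor sets, so they do not exclude faster algorithms for narrower model classes. We do not treat shared linear-mixture parameters or give an algorithm for optimizing over all policies.

## AI USE STATEMENT

This paper and its proofs were produced by an AI system. The proofs have not been machine-checked.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Appendices A–E prove its results.

## A RESIDUALS AND BUDGET ROUNDING

### A.1 The residual identity

Let $\mathcal R_i$ be the set of choices for row $i$ in $\mathcal R_b$. Rectangular dynamic programming (Iyengar, 2005; Nilim & El Ghaoui, 2005) gives a unique vector $v\ge0$ satisfying
$$v(s)=(1-\gamma)r_\pi(s)+\gamma\sum_a\pi(a\mid s)\phi_{sa},\qquad\phi_i=\min_{p\in\mathcal R_i}p^\top v,\tag{6}$$
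and $J_{\rm R}=\mu^\top v$.

For $P\in\mathcal R_b$, put $a_i=P_i^\top v-\phi_i\ge0$ and $a_\pi(s)=\sum_a\pi(a\mid s)a_{sa}$. Subtracting (6) from the Bellman equation for $P$ gives the identity used by Anonymous (2026, Theorem 2):
$$g(P):=J_P-J_{\rm R}=\gamma\,\mu^\top(I-\gamma P_\pi)^{-1}a_\pi.\tag{7}$$

Throughout Appendices A–C, write $t=\sqrt{k+1}$ and $\theta=\theta_k=t/(t-1)$.

### A.2 Covering and rounding

**Lemma 7 (Budget rounding).** *We have $0\le L_k\le G\le U_k$.*

*Moreover, let $n\in\mathcal N_k$, $P\in\mathcal B(b(n+\mathbf 1)/(k+1))$ and $u_i=K_i(P_i)$. There are weights $\alpha_i\in[0,1]$ with*
$$(1+k\alpha_i)u_i\le b\tag{8}$$
*for which the following kernel $P'$ lies in $\mathcal B(bn/k)$: on covered rows $P'_i=(1-\alpha_i)P_i+\alpha_i\widehat p_i$, and elsewhere $P_i'=P_i$.*

*Proof.* The inner boxes lie in $\mathcal U_b$, so $G\le U_k$. The outer boxes lie in $\mathcal R_b$, so $L_k\ge0$.

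Take a kernel in $\mathcal U_b$ with row costs $u_i$, and set $n_i=\max\{0,\lceil(k+1)u_i/b\rceil-1\}$. Then $u_i\le b(n_i+1)/(k+1)$. Whenever $u_i>0$ we have $n_i<(k+1)u_i/b$, so $\sum_in_i\le k$. Increasing coordinates until their sum is $k$ gives an outer box containing the kernel. Hence $L_k\le G$.

For the second claim, take $\alpha_i=0$ if $u_i\le bn_i/k$. Otherwise define $\alpha_i$ by $(1-\alpha_i)u_i=bn_i/k$. Convexity gives $K_i(P'_i)\le(1-\alpha_i)u_i\le bn_i/k$. Inequality (8) is immediate in the first case. In the second, $(1+k\alpha_i)u_i=(k+1)u_i-bn_i\le b$. ∎

## B ONE EVENT COMPARES TWO EXCESS RETURNS

Fix $P\in\mathcal R_b$ and weights satisfying (8), and define $P'$ as in Lemma 7. Set $\alpha_i=0$ on known and uncovered rows.

At row $i$ we use two laws for a pair $(C,X)$. Under both, $C$ is a Bernoulli$(\alpha_i)$ coin.

- Under $\mathbb E_i$, the successor $X\sim P_i$ is independent of $C$.
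- Under $\mathbb E'_i$, the successor has law $\widehat p_i$ if $C=1$ and law $P_i$ if $C=0$.

The successor marginals are $P_i$ and $P'_i$, respectively.

### B.1 The row construction

**Lemma 8 (Reduced continuation values).** *Every row has a function $z_i$ with $0\le z_i(c,x)\le v_x$ and*
$$\mathbb E'_iz_i\le\phi_i,\qquad\mathbb E_iz_i\ge\phi_i-(\theta-1)a_i.$$

*Proof.* If the two laws coincide, take $z_i(c,x)=\beta v_x$, where $\beta\in[0,1]$ satisfies $\beta P_i^\top v=\phi_i$. Otherwise the row is covered and $p:=P_i$ differs from $q:=\widehat p_i$. We drop the row index.

*Step 1: extrapolate the adversary.* Let $Y=\{x:p_x<q_x\}$ and $w_x=p_x/q_x$ for $x\in Y$. Finite cost implies $0<w_x<1$. Define
$$\Delta=\sum_{x\in Y}q_x(1-w_x),\qquad\nu=\frac{(p-q)_+}\Delta,\qquad\bar v=\nu^\top v,\qquad Y_+=\{x\in Y:v_x>\bar v\}.$$
The vector $\nu$ is a probability distribution. With $e_x$ the point mass at $x$, let
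$$p^\sharp=p+\sum_{x\in Y_+}q_x(w_x-w_x^t)(\nu-e_x).$$
Its entries are $q_xw_x^t$ on $Y_+$, $p_x$ on $Y\setminus Y_+$, and $q_x+\zeta(p_x-q_x)$ outside $Y$. Here
$$\zeta=1+\Delta^{-1}\sum_{x\in Y_+}q_x(w_x-w_x^t)\in[1,t],$$
because $0\le w-w^t\le(t-1)(1-w)$ on $[0,1]$. Thus $p^\sharp$ is a distribution on the declared successors.

*Step 2: bound its cost.* With $f(w)=w-1-\log w$,
$$\mathrm{KL}(q\|p)=\sum_{x:q_x>0}q_xf(p_x/q_x)+\sum_{x:q_x=0}p_x.\tag{9}$$
For $y>0$, Taylor's formula gives
$$\frac{f(e^{-y})}{y^2}=\int_0^1(1-s)e^{-sy}\,ds,\qquad\frac{f(1+y)}{y^2}=\int_0^1\frac{1-s}{(1+sy)^2}\,ds.$$
Both ratios decrease in $y$. Hence $f(w^t)\le t^2f(w)$ for $w\le1$, and $f(1+\zeta y)\le t^2f(1+y)$ for $y\ge0$. Comparing (9) term by term yields $\mathrm{KL}(q\|p^\sharp)\le t^2\,\mathrm{KL}(q\|p)$.

By convexity and (8), the row $(1-\alpha)p+\alpha p^\sharp$ costs at most $(1+k\alpha)u\le b$. Its mean under $v$ is therefore at least $\phi$. Equivalently,
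$$\alpha h\le a,\qquad h:=(p-p^\sharp)^\top v=\sum_{x\in Y_+}q_x(w_x-w_x^t)(v_x-\bar v).\tag{10}$$

*Step 3: reduce the values.* Put $\xi_x=(1-w_x^t)(v_x-\bar v)$ on $Y_+$, and $\xi_x=0$ elsewhere. Then $0\le\xi\le v$. Dropping the nonpositive terms indexed by $Y\setminus Y_+$ gives
$$(q-p)^\top v=\sum_{x\in Y}q_x(1-w_x)(v_x-\bar v)\le q^\top\xi-h.$$
The map $s\mapsto1-w^s$ is concave and vanishes at zero, so $1-w^t\le\theta(1-w^{t-1})$. It follows that
$$p^\top\xi=\sum_{x\in Y_+}q_xw_x(1-w_x^t)(v_x-\bar v)\le\theta h.$$
Together these estimates give $(q-p)^\top(v-\xi)\le(\theta-1)h$.

Let $z^0(c,x)=v_x-c\,\xi_x$. By (10),
$$\mathbb Ez^0=\phi+a-\alpha p^\top\xi\ge\phi-(\theta-1)a,$$
$$\mathbb E'z^0-\mathbb Ez^0=\alpha(q-p)^\top(v-\xi)\le(\theta-1)a.$$
If $\mathbb E'z^0\le\phi$, take $z=z^0$. Otherwise take $z=\beta z^0$ with $\beta=\phi/\mathbb E'z^0\in[0,1)$. Then $\mathbb E'z=\phi$ and $\phi-\mathbb Ez=\beta(\mathbb E'z^0-\mathbb Ez^0)\le(\theta-1)a$. ∎

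### B.2 The trajectory construction

Start from $\mu$. At state $s$, draw an action $a$ from $\pi$ and let $i=(s,a)$.

- With probability $1-\gamma$, stop. On stopping, declare a *win* with probability $r(s,a)$.
- Otherwise draw $(C,X)$ and move to $X$. Leave this transition unmarked with probability $z_i(C,X)/v_X$, and *mark* it otherwise. Read $0/0$ as one.

Let $\mathbb P$ and $\mathbb P'$ be the laws of this experiment when the pairs follow $\mathbb E_i$ and $\mathbb E'_i$, respectively. Their win probabilities are $J_P$ and $J_{P'}$. Let $E$ be the event that the run is won and contains a marked transition.

**Lemma 9 (A common event).** *We have*
$$\mathbb P'(E)\ge g(P'),\qquad\mathbb P(E)\le\theta\,g(P),\qquad\mathrm{KL}(\mathbb P'\|\mathbb P)=\sum_{i\in\mathcal I_+}D_{P'}(i)\frac{\alpha_iu_i}{N_i}.$$

*Proof.* Let $T$ and $T'$ be the substochastic matrices of unmarked transitions under the two laws, conditional on not stopping. Let $y(s)$ and $y'(s)$ be the probabilities of winning from $s$ with no mark. Then
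$$y=(1-\gamma)r_\pi+\gamma Ty,\qquad y'=(1-\gamma)r_\pi+\gamma T'y'.$$
By construction $(Tv)(s)=\sum_a\pi(a\mid s)\mathbb E_{sa}z_{sa}$, and likewise for $T'$. Lemma 8 and (6) therefore give
$$(I-\gamma T')(v-y')\ge0,\qquad(I-\gamma T)(v-y)\le(\theta-1)\gamma a_\pi.$$
Both inverse matrices are nonnegative. The first inequality gives $y'\le v$, so $\mathbb P'(E)=J_{P'}-\mu^\top y'\ge g(P')$.

Since $0\le T\le P_\pi$ entrywise and $a_\pi\ge0$, the second inequality gives
$$v-y\le(\theta-1)\gamma(I-\gamma P_\pi)^{-1}a_\pi.$$
By (7), $\mathbb P(E)=g(P)+\mu^\top(v-y)\le\theta g(P)$.

The two experiments differ only in the successor law after $C=1$. The log likelihood ratio is a sum of bounded increments over a geometric number of transitions, so it is integrable. Under $\mathbb P'$, a transition from row $i$ contributes $\alpha_i\mathrm{KL}(\widehat p_i\|P_i)$ in expectation. The expected number of such transitions is $D_{P'}(i)$. ∎

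### B.3 Proof of Theorem 1

Choose an outer box and a kernel $P$ in it with $g(P)=L_k$. Round $P$ by Lemma 7. Then $P'\in\mathcal U_b$ and $g(P')\ge U_k$.

Since $\alpha_i\le1$, inequality (8) gives $\alpha_iu_i\le b/(k+1)$. Lemma 9 and (1) imply
$$\mathbb P'(E)\ge U_k,\qquad\mathbb P(E)\le\theta L_k,\qquad\mathrm{KL}(\mathbb P'\|\mathbb P)\le\frac\tau{k+1}.\tag{11}$$
Data processing for the indicator of $E$, together with the monotonicity of $\mathrm{kl}_+$, proves (3).

Pinsker's inequality for the win event gives $U_k-L_k\le J_{P'}-J_P\le\sqrt{\tau/(2k+2)}$.

Finally, take a kernel attaining $J_{\rm R}$ and reset all its covered rows to their empirical laws. The new kernel lies in $\mathcal U_b$. The same divergence calculation, without marks, gives divergence at most $\tau$. Pinsker's inequality then gives $G\le\sqrt{\tau/2}$. ∎

## C CONSEQUENCES OF STABILITY

### C.1 Proofs of Corollaries 2 and 4

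For $0<y<x\le1$,
$$\mathrm{kl}(x\|y)=\int_y^x\frac{x-s}{s(1-s)}\,ds\ge\int_y^x\frac{x-s}s\,ds\ge\max\Big\{\frac{(x-y)^2}{2x},\ x\log\frac xy-x\Big\}.\tag{12}$$
Thus (3) gives, for every $0<x\le U_k$,
$$L_k\ge\Big(1-\frac1t\Big)\,x\,\max\Big\{1-\frac{\sqrt{2\tau/x}}t,\ \exp\Big(-1-\frac\tau{t^2x}\Big)\Big\}.\tag{13}$$
Taking $k=1$ and $x=U_1$ proves (4). The factor seven follows from $2(2+\sqrt2)<7$.

For Corollary 4, take $x=U_k\ge G$. Then $L_k\ge U_k\big(1-(1+\sqrt{2\tau/G})/t\big)$. The claim follows from $(1+\sqrt{2\tau/G})^2\le3(1+\tau/G)$.

Value iteration computes each box value in (2) to accuracy $\delta$ in time polynomial in $\ell$, $\log k$ and $\log(1/\delta)$. Indeed, each row problem minimizes a linear function over a convex set. At radius $\rho>0$ this set contains the simplex $(\widehat p_i+\rho\,\Delta(X_i))/(1+\rho)$, so the ellipsoid method applies. Radius zero is trivial. Taking $\delta$ to be a small multiple of $\epsilon g_0$, and rescaling $\epsilon$ by a constant, gives the stated running time. ∎

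To prove (5), take $x=G$ in (13). This gives $G-L_k\le(G+\sqrt{2\tau G})/t$, which also holds when $G=0$. Now use $L_k\ge0$ and $J^{\widehat\pi}_{P^\star}\ge J^\pi_{\rm R}+L_k=J^\pi_{\rm LR}-(G-L_k)$.

### C.2 Proof of Proposition 3

Use the kernels of Appendix B.3 with $k=1$. Every altered row is fully reset and has $u_i\le b/2$. Put
$$\kappa=\frac{b}{\min\{N_{ix}:N_{ix}>0\}},\qquad\beta=\frac1{\max\{\sigma,\sqrt\sigma\}},$$
so that $\max\{\beta,\beta^2\}=1/\sigma$.

On an altered row let $q=\widehat p_i$, $p=P_i$ and $y=\log(q_x/p_x)$ for observed $x$. We have $\mathrm{KL}(q\|p)\le\kappa/2$, and (9) gives $f(e^{-y})\le\kappa/2$.

The function $f(e^{-y})=e^{-y}-1+y$ is at least $y^2/e$ for $y\le1$, and at least $y/e$ for $y\ge1$. Hence $\beta y>1$ would force $f(e^{-y})>\sigma/e>\kappa/2$. So $\beta y\le1$, and
$$e^{\beta y}-1-\beta y\le(e-2)\beta^2y^2\le2\max\{\beta,\beta^2\}f(e^{-y}).$$
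For $y>1$, the last step uses $\beta^2y^2\le\beta y$. Averaging and using (9),
$$\mathbb E_qe^{\beta y}\le1+\frac3\sigma\mathrm{KL}(q\|p)\le1+\frac{1-\gamma}2.$$

Let $Z=d\mathbb P'/d\mathbb P$. Conditioning on the independent geometric number of transitions,
$$\mathbb E_{\mathbb P}Z^{1+\beta}=\mathbb E_{\mathbb P'}Z^\beta\le\sum_{j\ge0}(1-\gamma)\gamma^j\Big(1+\frac{1-\gamma}2\Big)^j=\frac1{1-\gamma/2}\le2.$$
Hölder's inequality gives $\mathbb P'(E)^{1+\beta}\le2\,\mathbb P(E)^\beta$. Substituting (11) and rearranging proves the claim. ∎

## D ANALYTICAL EXAMPLES

A *branch* is a zero-reward state with one covered row leading to two known absorbing states, of rewards one and zero. It has $N$ observations and empirical success probability $q$. Put $\rho=b/N$, and let $p(\rho)$ be the least success probability within KL radius $\rho$. Then
$$p(\rho)=e^{-\rho}\quad(q=1),\qquad q-p(\rho)=\tfrac12\sqrt{1-e^{-2\rho}}\quad(q=\tfrac12).$$

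### D.1 Proof of Proposition 5

Start uniformly on $m$ identical branches. The return is $\gamma$ times the mean success probability, and $\tau=\gamma\rho$.

*Part (a).* As $m\to\infty$ with $k$ and $\rho$ fixed,
$$U_k\to U=\gamma\big(q-p(\rho)\big),\qquad L_k\to L=\gamma\big(p(\rho/(k+1))-p(\rho)\big).$$
Both limits are positive, so the assumed inequality passes to $U$ and $L$.

Take $q=1/2$ and $\rho\to0$. Then $U\sim\gamma\sqrt{\rho/2}$ and $L/U\to1/\theta_k$. If $\theta<\theta_k$, then (12) bounds the divergence below by a positive multiple of $\sqrt\rho$. This eventually exceeds $c\gamma\rho$.

Take $q=1$ and $\rho\to\infty$. Then $U\to\gamma$ and $L\le e^{-\rho/(k+1)}$. By (12), the divergence is at least $(1-o(1))\gamma\rho/(k+1)$. Hence $c\ge1/(k+1)$.

*Part (b).* Take $m=4k$, $q=1/2$ and $\rho\to0$. In units of $\gamma\sqrt{\rho/2}$, we have $U_k\to1-1/(4\sqrt k)$. Equal allocation gives $G\le1-1/(2\sqrt k)+o(1)$ in the same units. The preceding argument forces $\theta\ge1+1/(4\sqrt k)$.

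Now take $m=2k$, $q=1$ and $\rho\to\infty$. Here $U_k\ge\gamma(1-e^{-\rho})/2$ and $G\le e^{-\rho/(2k)}$. By (12), $c\ge1/(4k)$. ∎

### D.2 The earlier bounds have no relative guarantee

A known router with reward zero chooses uniformly between two branches with $q=1/2$. Its rectangular value is $c_0=\gamma^2p(\rho)$. If one branch costs at most $b/2$, the router's value is at least $c_0+\Delta$, where
$$\Delta=\gamma^2\big(p(\rho/2)-p(\rho)\big)/2>0.$$
The initial state has reward zero and an uncovered row with two successors. One is the router. The other is absorbing with reward $c_0+\eta$, where $0<\eta<\Delta$. Then $L_1=G=U_1=\gamma\eta$.

A feasible kernel avoids both branches, so every uniform occupancy lower envelope vanishes on them. A kernel that chooses the router has zero residual on all other rows. The lower bound of Anonymous (2026, Proposition 5) is therefore zero for every admissible envelope.

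Every rectangular minimizer chooses the router, and the repair in that paper's Theorem 4 leaves uncovered rows unchanged. Its upper bound is therefore at least $\gamma\Delta$. The ratio $\Delta/\eta$ is unbounded for every fixed $\rho>0$.

## E COMPUTATIONAL LOWER BOUNDS

### E.1 A set system with bounded set sizes

Take a Gap-3SAT formula and $k\le M$. Add fewer than $k$ clauses on fresh variables so that $k$ divides the number of clauses, which we again call $M$. In the far case, every assignment still violates at least $\eta_0M/2$ clauses. Fix a rational $0<\eta\le\eta_0/(56B)$.

**Lemma 10.** *One can construct $k\,7^{M/k}$ sets, each of size at most $4M/k$, whose union is a universe of size $4M$. If the formula is satisfiable, $k$ of the sets partition the universe. If it is far, any $k$ sets cover at most a fraction $1-\eta$.*

*Proof.* Create one element for each clause. For a variable $y$ with $o$ occurrences, index the occurrences by $j\in\mathbb Z/o\mathbb Z$ and create elements $(y,j)$.

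Each clause and each of its seven satisfying assignments define a *basic set* of four elements. It contains the clause element. For occurrence $j$ of $y$ in the clause, it contains $(y,j)$ if $y$ is true and $(y,j+1)$ if $y$ is false. A satisfying assignment of the formula gives a partition into $M$ basic sets.

Suppose at most $M$ basic sets miss exactly $h$ elements. At most $h$ clauses have no chosen set, so at most $2h$ clauses do not have exactly one. Call a variable *bad* if it occurs in such a clause or has a missed element. There are at most $7h$ bad variables.

For any other variable, its $o$ occurrences cover its $o$ elements bijectively. If occurrence $j$ is false, then occurrence $j+1$ must also be false, so all occurrences agree. These common values satisfy every clause containing no bad variable. Some assignment therefore violates at most $7Bh$ clauses. In the far case, $h\ge\eta_0M/(14B)\ge4\eta M$.

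Finally, divide the clauses into $k$ equal groups. For each group, form every union of one basic set per clause. Any $k$ such unions involve at most $M$ basic sets, which proves the lemma. ∎

### E.2 The MDP

Given a set system, start uniformly on its elements. Each element has reward zero and an uncovered row whose successors are the sets containing it. Each set is a branch with rational parameters $q\le1/2$ and $\rho$. There is one action, and $\gamma=1/2$.

If set $j$ receives probability $d_j$ and has success probability $p_j$, then
$$J_P=\gamma^2\sum_jd_jp_j,\qquad J_{\rm R}=\gamma^2p(\rho),\qquad\tau=\gamma^2\rho.$$
Define
$$\omega=\min\{q,\sqrt{q\rho}\},\qquad\lambda=\max\{1,\rho/q\},\qquad\Lambda=\sqrt{2q(1-q)\rho/k}.$$
These satisfy $\omega\sqrt{\lambda/k}\le\Lambda\le\omega\sqrt{2\lambda/k}$.

**Lemma 11.** *Use the system of Lemma 10, and suppose $k\ge32\lambda/\eta^4$. Then $\gamma^2\omega/4\le G\le2\gamma^2\omega$, and*
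$$\begin{aligned}J_{\rm LR}&\le\gamma^2\big(q-(1-\eta^2/4)\Lambda\big)&&\text{if the formula is satisfiable},\\ J_{\rm LR}&\ge\gamma^2\big(q-(1-\eta^2/2)\Lambda\big)&&\text{if it is far}.\end{aligned}\tag{14}$$

*Proof.* The hypothesis gives $\Lambda\le\eta^2\omega/4$. For $0\le x<q\le1/2$, the first integral in (12) gives
$$\frac{x^2}{2q(1-q)}\le\mathrm{kl}(q\|q-x)\le\frac{x^2}{2q(1-q)(1-x/q)}.\tag{15}$$
For a kernel in $\mathcal U_b$, put $x_j=(q-p_j)_+$. Then $\sum_jx_j^2\le k\Lambda^2$, so
$$J_P\ge\gamma^2\big(q-\Lambda\sqrt k\,\|d\|_2\big).$$
The bound on set sizes gives $d_j\le1/k$. Hence $J_{\rm LR}\ge\gamma^2(q-\Lambda)$ in both cases.

In the far case, the $k$ largest masses have total $s\le1-\eta$, and every other mass is at most $s/k$. Thus $k\|d\|_2^2\le s+s(1-s)\le1-\eta^2$. This proves the second line of (14).

In the satisfiable case, route along the partition. Lower the success probability of each of its $k$ sets by $x=(1-\eta^2/4)\Lambda$. Since $x/q\le\eta^2/4$, (15) bounds the total cost by $N\rho=b$. This proves the first line.

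Finally, (15) gives $\omega/2\le q-p(\rho)\le\sqrt2\,\omega$. Combining this with $\gamma^2(q-\Lambda)\le J_{\rm LR}\le\gamma^2q$ proves the bounds on $G$. ∎

The value $J_{\rm R}$ depends only on $q$ and $\rho$. The two cases of (14) therefore separate $G$ by at least $\gamma^2\eta^2\Lambda/4$.

### E.3 Proof of Theorem 6

*Part (a).* Set
$$\rho=4\tau_0,\qquad q=\max\{16g_0,\ (16g_0)^2/\rho\},\qquad k=\big\lfloor\eta^4\lambda/(32\epsilon)^2\big\rfloor.$$
The assumption on $g_0$ gives $q\le1/2$. Also $\omega=16g_0$ and
$$\lambda=\max\{1,\tau_0/(4g_0)\}\ge(1+\tau_0/g_0)/5.$$
For $\epsilon$ below a constant depending only on $\eta$, we have $k\ge32\lambda/\eta^4$ and $k\ge c_1(1+\tau_0/g_0)/\epsilon^2$. Here $c_1>0$ depends only on $\eta$. By Lemma 11, the instance belongs to $\mathcal M(\tau_0,g_0)$.

An estimate with relative error $\epsilon$ has absolute error at most
$$2\epsilon\gamma^2\omega\le\gamma^2\eta^2\omega\sqrt{\lambda/k}/16\le\gamma^2\eta^2\Lambda/16.$$
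It therefore distinguishes the two cases.

The parameters are fixed as $M\to\infty$. The instance has size $\ell\le M^{O(1)}2^{6M/k}$, even with dense matrices, and can be built in time $M^{O(1)}2^{O(M/k)}$. The algorithm excluded in part (a) would solve Gap-3SAT in time $M^{O(1)}2^{O((c/c_1+1/k)M)}$. Since $k\ge c_1/c^2$, a sufficiently small $c$ contradicts Gap-ETH.

*Part (b).* Take $k=M$, $q=1/2$ and $\rho=\eta^4M/64$. The construction has polynomial size. For large $M$, Lemma 11 applies with $\Lambda=\eta^2/\sqrt{128}$. The separation is then an absolute constant.

*Part (c).* Start from the NP-hard question of whether $k$ sets cover a universe of size $M$. We may assume that $k\le M$ and that every element lies in some set. Use the MDP of Appendix E.2 with
$$b=k(k+1)M,\qquad N=\lceil b/\tau_0\rceil+1,\qquad q=1/N.$$
Then $\tau\le\tau_0$. For $p\le1/N$, the row cost $N\,\mathrm{kl}(1/N\|p)$ lies between $\log(1/(Np))-1$ and $\log(1/(Np))$. The least success probability at cost $u$ thus lies in $[e^{-u-1}/N,\ e^{-u}/N]$.

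Put $H=\gamma^2e^{-b/k}/N$, so that $J_{\rm R}\le H$. If a cover exists, equal allocation to its sets gives $G\le J_{\rm LR}\le H$.

Suppose no cover exists. Under any feasible kernel, at most $k$ rows cost more than $b/(k+1)$, and some element belongs to none of the corresponding sets. Hence
$$G\ge\frac{\gamma^2e^{-1-b/(k+1)}}{MN}-H=\Big(\frac{e^{M-1}}M-1\Big)H.$$
The ratio between the two cases tends to infinity with $M$.

*Part (d).* Take the instance from part (b), and a rational $c_0$ strictly between the thresholds in (14). Its rectangular value satisfies $J_{\rm R}\le\gamma^2(q-\omega/2)<c_0$.

Add an initial state with reward zero and two known actions. The safe action leads to an absorbing state of reward $c_0$. The other leads to the old initial distribution. At all other states, let the second action earn zero and lead to the zero-reward absorbing state, so that it never helps.

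If the safe action has probability $x$, the best coupled value is $\gamma\big(xc_0+(1-x)J_{\rm LR}\big)$. The same formula with $J_{\rm R}$ gives the best rectangular value. The safe policy is therefore rectangular-optimal, and its gap is zero. It is coupled-optimal exactly when the formula is satisfiable. ∎

## F PROOF DEPENDENCIES AND RELATED WORK

**The likelihood hull.** Anonymous (2026) supplies the setting, identity (7), the one-row exactness criterion, and repair by mixing with empirical rows. That criterion specializes the simultaneous-solvability viewpoint of Grand-Clément et al. (2026). The additions here are the stability inequality, its sharpness, and the matching complexity of relative approximation. The new step in the upper bound is the construction in Lemmas 8 and 9.

**Non-rectangular evaluation.** Wiesemann et al. (2013) prove hardness for polytopes and give decision-rule approximations. Suilen & Pérez (2026) show that exact evaluation over polytopes is $\forall\mathbb R$-complete. Neither hardness result concerns a single separable likelihood constraint. Li et al. (2026) give a global method whose cost is exponential in the dimension, and a local method whose error scales with the degree of non-rectangularity. Li et al. (2025) apply the global method to relative-entropy regions. Kumar et al. (2025) decompose small $L_p$ balls into rectangular sets and derive a dual formula. These methods do not give a dimension-free relative bound on the gap.

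**Sparse adversaries and grids.** Mannor et al. (2012) bound the number of deviating states as a modelling assumption. Here such adversaries approximate a region in which every row may deviate. Covering a parameter region by boxes and relaxing each box is the method of Quatmann et al. (2016). Regular simplex grids underlie the approximation schemes of Bomze & de Klerk (2002) and de Klerk et al. (2006) for polynomials of fixed degree, where error is measured against the objective's range. Lemma 7 uses the Droop quota from apportionment.

**Information and hardness tools.** Combining a trajectory divergence identity with data processing is standard in bandit lower bounds; see Garivier et al. (2019). Reductions from gap satisfiability to coverage, and the grouping of clauses for parameterized lower bounds, are also established (Feige, 1998; Cohen-Addad et al., 2019; Manurangsi, 2020). Lemma 10 is a self-contained version of those reductions with the bound on set sizes that Lemma 11 needs.
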